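# On Inference Operators for Context-Free Null Sets

Claude

*Autonomous unpublished manuscript*

In inductive inference, a law for an infinite sequence is usually a program which computes it (**[Go]**, **[BlBl]**). Lindner **[Li]** proposed to admit as a law any constructively described null set containing the sequence, and he carried this out for null sets accepted by finite automata. He found that one recursive strategy identifies in the limit a regular law for every sequence which has one, and that one totally recursive test covers all these sequences ([Li], Theorems 11 and 12).

His reason for keeping to regular sets is that one can decide whether a word can be continued to a member of such a set. This is decidable for context-free sets too. What is lost there is a decision procedure for being null. By itself this loss settles nothing. The obvious undecidability proof uses the set of sequences which contain no halting computation of a given machine, and if such a set is null, it lies inside a regular null set. In this paper we ask whether Lindner's two theorems remain true for context-free laws.

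The regular case is well understood: a sequence lies in a regular null set exactly if some word does not occur in it (Staiger **[St]**; see also **[Mo]**). For closed sets given by deterministic pushdown automata, being null is decidable by **[KEM]**, so Lindner's enumeration argument still applies. Pushdown automata are known to compress certain normal sequences (**[BCH]**, **[CaPe]**), but these examples are easy to compute. For undecidability results on context-free densities and context-free sets of sequences, see **[Ko]** and **[Fi]**.

Let $X=\{0,1\}$, let $\mu$ be the uniform measure on $X^\omega$, and let $\mu(E\mid p)$ be the conditional probability of $E$ given the prefix $p$. Following **[Sch]**, a *totally recursive test* (Schnorr test) is an enumerable $Y\subseteq\mathbb N\times X^*$ whose open sets $[Y_i]=\{p:(i,p)\in Y\}\cdot X^\omega$ have uniformly computable measures $\mu([Y_i])\le2^{-i}$. We put $\mathfrak N_Y=\bigcap_i[Y_i]$. A sequence lying in no $\mathfrak N_Y$ is *Schnorr random*. A *recursive martingale* is a computable $d:X^*\to[0,\infty)$ with $2d(p)=d(p0)+d(p1)$.

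A subset of $X^\omega$ is *context-free* if it is a finite union of sets $WV^\omega$ with context-free $W,V$. Let $\operatorname{Adh}L$ be the set of sequences all of whose prefixes can be continued to words of $L$. The closed context-free sets are exactly the sets $\operatorname{Adh}L$ with $L$ context-free **[BoNi]**. Since recognition in [Li] refers to closures, we mainly consider the family $C$ of *closed* context-free null sets, and we put $\mathfrak N_C=\bigcup C$. A grammar for a member of $C$ effectively yields a totally recursive test for it, because the set of prefixes is decidable.

We shall prove the following.

(I) Every recursive sequence on which one fixed recursive martingale is bounded belongs to $\mathfrak N_C$. Consequently no totally recursive test covers $\mathfrak N_C$.

(II) No recursive strategy identifies a law for every member of $\mathfrak N_C$, even if all totally recursive tests are admitted as hypotheses. The oracles which make this possible are exactly the high ones.

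(III) A context-free null set which is not closed can contain a Schnorr random sequence.

We begin with

THEOREM 1. *There is a recursive martingale $d$ such that every recursive sequence on which $d$ is bounded lies in a closed context-free null set.*

The idea is as follows. A pushdown automaton can verify that a computation is incorrect, but not that it is correct. We therefore use the rare correct computations in a sequence as obstacles, each of which must be matched with an earlier word. By choosing the sizes of the obstacles, a program controls the automaton separately on every time scale. It makes the automaton remember the outcome of one chance event for as long as it needs to compute that outcome for the given sequence. Sequences with a different outcome can then be rejected with a fixed positive probability.

We read sequences in groups of four bits, that is, over an alphabet of 16 letters. Among these are $a_0,a_1,a_2,b,r,0,1,\diamond,\#$ and five *labels*
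$$\{0\},\quad\{1\},\quad\{2\},\quad\{0,2\},\quad\{0,1,2\}.$$
The elements $0,1,2$ of the labels are called *channels*. A *block* is a word which ends with its only $\#$. Almost every sequence splits into independent, identically distributed blocks $x_1,x_2,\dots$ of mean length 16. *Positions* count blocks, and $(s,t]$ also denotes the word $x_{s+1}\cdots x_t$. The length $|w|$ counts letters.

A *schedule* gives each *size* $m\ge1$ one of four types:

- *idle*, with no labels;
- *private*, with the labels $\{0\},\{1\},\{2\}$;
- *trap*, with the labels $\{0,2\},\{1\}$;
- *toll*, with the label $\{0,1,2\}$.

Sizes which are not idle are *active*. Let $n(m)$ be the number of active sizes up to $m$, and let $\delta_m=2^{-n(m)}$. Then
$$\sum_{i\le j,\ i\text{ active}}\delta_i=1-\delta_j.\tag{1}$$
A family of schedules $S_e$ is *fast* if all sizes up to $e$ are idle in $S_e$, and the type of $m$ and the number $n(m)$ can be computed from $1^e01^m$ in time $O(e+m)$. The next lemma uses the coding of computations of **[Ha]** and **[BoGr]**.

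LEMMA 2. *For every fast family there is a $K\ge10$ with the following property, where $\Lambda=16^K$. From $e$, $m$ and a label $\alpha$ of $m$ in $S_e$ one can compute a set $\mathfrak D(m,\alpha)$ of blocks such that:*

(a) *its members have length $(K+1)m$, begin with $\alpha$ and end with $\diamond b^m\#$;*

(b) *its probability is $\delta_m\Lambda^{-m}$;*

(c) *for each channel $c$, the blocks lying in no $\mathfrak D(m,\alpha)$ with $c\in\alpha$ form a context-free language, effectively in $e$.*

*Proof.* Take a deterministic machine with several pushdown stores which reads $1^e01^m$ once and, in linear time, prints the type of $m$ and $1^{n(m)}$. Code its instructions by words of a fixed length over the letters $0,1$, and let $\rho$ be the code of its run. For active $m$ we have $|\rho|=O(m)$, uniformly in $e$. For large $K$ we can therefore let $\mathfrak D(m,\alpha)$ consist of the blocks
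$$\alpha\,\rho\diamond v\diamond0^k\diamond b^m\#,\qquad v\in\{0,1\}^{4m-n(m)},$$
where $k$ makes the length $(K+1)m$. This gives (a) and (b).

Membership in the union in (c) is a conjunction of regular conditions, one consistency condition for each store, and three linear equations between numbers of occurrences. Each of these is deterministic context-free. Hence the complement is context-free. ∎

The members of $\mathfrak D(m,\alpha)$ are *demands* of size $m$, and they are *$c$-demands* for $c\in\alpha$. The *$c$-supply* of size $m$ is the block $a_c^{Km-1}\#$, which has probability $\Lambda^{-m}$. A block is a demand of size greater than $j$ with probability at most $\Lambda^{-j}$.

Let $M_c$ be the least monoid which contains all blocks other than $c$-demands, and which contains $xwy$ whenever $w\in M_c$ and $x,y$ are a $c$-supply and a $c$-demand of equal size. We call such a word $xwy$ a *$c$-arc*. Every prefix of a word of $M_c$ which consists of whole blocks is again in $M_c$. Moreover $M_c$ is context-free, since it does not change if we allow $y$ to be any block with $K|y|=(K+1)|x|$.

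Define $M_c^j$ in the same way, counting only the demands of size at most $j$ as demands, and put $M_c^\infty=M_c$. Then $M_c\subseteq M_c^j$, and the two agree on words without larger demands. Let $f_j(n)$ and $f(n)$ be the probabilities that $(0,n]$ lies in $M_c^j$ and in $M_c$. They do not depend on $c$. Put $\sigma(T)=\sum_{0\le n<T}f(n)$.

LEMMA 3. (a) *As $n\to\infty$, $f_j(n)$ decreases to $\delta_j$. For every $j$,*
$$\sigma(T)\le\delta_jT+2(\delta_jT\Lambda^j)^{1/2}.$$

(b) *Let $T\ge2h$. For all $i,j$, the probability that $(s,T]\in M_c$ for some $s$ with $h<s\le2h$ is at least*
$$\frac{\delta_j-T\Lambda^{-j}}{\delta_i+2(\Lambda^i/h)^{1/2}}.$$

*Proof.* (a) We use the workload of a last-in, first-out queue. Read a word from right to left with a store which is initially empty. Push each $c$-demand of size at most $j$, and remove the top entry on meeting the $c$-supply of its size.

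The word is in $M_c^j$ exactly if the store ends empty. Indeed, an empty store exhibits a nested matching of all demands. Conversely, by induction on its derivation, a word of $M_c^j$ turns any store into a bottom part of that store.

Give an entry of size $i$ the weight $\Lambda^i$, and let $Z_n$ be the total weight after $n$ blocks. By (1), the expected weight added in one step is $1-\delta_j$. The expected weight removed is $1$, unless the store is empty. Thus $Z$ has drift $-\delta_j$ while it is positive, and
$$\sum_{n<T}f_j(n)=\delta_jT+\mathbb EZ_T.$$
By the sign of the drift, $\mathbb EZ_T^2$ is at most the expected sum of the squared increments. Every removal belongs to an earlier push, and $\delta_i\le2^{j-i}\delta_j$ for $i\le j$. Hence
$$\mathbb EZ_T^2\le2T\sum_{i\le j}\delta_i\Lambda^i\le4T\delta_j\Lambda^j.$$
Since $f_j$ is nonincreasing and $f\le f_j$, both assertions follow.

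(b) Let $U$ be the set of such $s$, so that $\mathbb E|U|\ge hf(T)$. The event $\max U=s$ depends only on the blocks after $s$, and on this event every $s'\in U$ satisfies $(s',s]\in M_c$. Therefore $\mathbb E|U|\le\mu(U\ne\emptyset)\,\sigma(h)$. Now use (a) and $f(T)\ge\delta_j-T\Lambda^{-j}$. ∎

The next lemma says that two channels get past each other's obstacles, provided they have no large demands in common.

LEMMA 4. *Let $c,c'$ be channels, possibly equal, and let $j\le\infty$. Let $\lambda(t)$ be the least $n\ge1$ with $(t-n,t]\in M_c^j\cup M_{c'}^j$, or $\infty$ if there is none. Put $u(n)=\mu(\lambda(t)>n)$, where $t\ge n$. Suppose that the sizes in $(m,3m]$ are idle, and that no demand with size in $(m,j]$ belongs to both $c$ and $c'$. Then, with an absolute implied constant,*
$$\sum_{n\ge A}u(n)=O\bigl(\delta_m^{-2}(\Lambda^m/A)^{1/4}\bigr)\qquad(A\ge2\Lambda^m).$$

*Proof.* First count only the demands up to a finite size $k\le j$, and put $\delta=\delta_k$. Run the stores of both channels on the same infinite stream of blocks, with weights $Z,Z'$. Then $u$ is the tail of the first time $\lambda\ge1$ at which $ZZ'=0$.

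By the negative drift, a store of weight $z$ empties in expected time at most $z/\delta$. In particular $\mathbb E\lambda\le1/\delta$.

The product of the two increments has conditional expectation at most $2\Lambda^m$. For $c\ne c'$ only a common demand moves both stores, and these demands contribute at most $\Lambda^m$ by (1). For $c=c'$ a removal contributes at most $\Lambda^m$ more. The other terms in the drift of $ZZ'$ are nonpositive before time $\lambda$. Hence
$$\mathbb E[Z_nZ_n';\lambda>n]\le2\Lambda^m/\delta.$$
Since $\min(Z_n,Z_n')^2\le Z_nZ_n'$, the inequalities of Markov and Cauchy–Schwarz give
$$\mu(\lambda>2n)\le\frac{\mathbb E[\min(Z_n,Z_n');\lambda>n]}{\delta n}\le\frac1{\delta n}\Bigl(\frac{2\Lambda^m}{\delta}\cdot\frac1{\delta n}\Bigr)^{1/2}.$$

For $n\ge\Lambda^m$ choose $k=\min\bigl(j,\ 3m+\lceil3\log_\Lambda(n/\Lambda^m)\rceil\bigr)$. Then $\delta\ge\frac12\delta_m(n/\Lambda^m)^{-1/8}$. A demand with size in $(k,j]$ occurs among $2n$ blocks with probability at most $2n^{-2}$. Thus $u(2n)=O(\delta_m^{-2}\Lambda^{m/4}n^{-5/4})$, and we sum over $n$. ∎

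We now turn to the obstacles themselves. Put
$$\theta=2^{-14},\qquad\gamma=\theta^2/128,\qquad\tau_0=0,\qquad\tau_j=\theta\Lambda^j/\delta_j\quad(j\ge1).$$
*Window $j$* consists of the positions in $(\tau_{j-1},\tau_j]$. An occurrence of a demand with label $\alpha$ is a *barrier* if no $c$-arc with $c\in\alpha$ ends there. For such $c$, no word $(s,t]\in M_c$ contains the barrier.

Window $j$ is *barred for $\alpha$* if it contains a barrier from $\mathfrak D(j,\alpha)$. A *double bar* is a pair of private sizes $j,j+1$ whose windows are barred for $\{0\}$ and $\{2\}$ respectively.

LEMMA 5. (a) *Given two active sizes and a label of each, both windows are barred for these labels with probability at least $\gamma$.*

(b) *An interval of $n$ private sizes contains at least $\gamma n$ disjoint double bars, except with probability $O(2^{-\gamma'n})$. Here $\gamma'>0$ and the implied constant are absolute.*

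(c) *Except with probability $O(8^{-j})$, the first $\tau_j$ blocks contain neither $b^{(K+1)j}$ nor $r^{(K+1)j}$.*

*Proof.* Lemma 3 gives $3\sigma(\tau_j)\le9\theta^{1/2}\Lambda^j\le\Lambda^j/12$.

Call a demand from $\mathfrak D(j,\alpha)$ in window $j$ a *candidate* if no arc lying inside the window ends there. The expected number of demands from $\mathfrak D(j,\alpha)$ in the window lies between $\theta/2$ and $\theta$, so there is one with probability at least $\theta/3$. The expected number at which an arc ends is at most $\theta\cdot3\Lambda^{-j}\sigma(\tau_j)\le\theta/12$. Hence there is a candidate with probability at least $\theta/4$, independently for different windows.

Say that window $l$ *spoils* the size $j>l$ if, for some $c$, it has a $c$-supply of size $j$ at a position $s$ with $(s,\tau_l]\in M_c$. This event depends only on window $l$, and has probability at most $3\Lambda^{-j}\sigma(\tau_l)\le\Lambda^{l-j}$. A candidate of unspoiled size is a barrier. So the probability in (a) is at least $\theta^2/16-4/\Lambda\ge\gamma$.

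For (b), divide the interval $(a,a+n]$ into $\lfloor n/2\rfloor$ consecutive pairs. Each has both required candidates with probability at least $8\gamma$. By Hoeffding's inequality, at least $2\gamma n$ pairs have them, except with exponentially small probability.

Let $U_l$, for $a<l\le a+n$, be the number of sizes spoiled by window $l$. Let $U_a$ be the number of sizes above $a$ spoiled by the first $a$ windows. These variables are independent, and $\mu(U_l\ge k)\le2\Lambda^{-k}$ for $k\ge1$. Thus $\mathbb E\exp U_l\le1+6/\Lambda$, and
$$\mu\Bigl(\sum_lU_l\ge\gamma n\Bigr)\le\exp\bigl(6(n+1)/\Lambda-\gamma n\bigr).$$
As $6/\Lambda<\gamma/2$, this proves (b).

A given word of length $k$ without $\#$ occurs in a block with probability at most $16^{1-k}$. Since $\tau_j\le(2\Lambda)^j$, we obtain (c). ∎

We can now define the laws for Theorem 1. Fix a standard numbering of Turing programs. The schedule $S_e$ is built in stages. The sizes up to $e$ are idle, and the first stage starts with $\ell=e$.

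In a stage starting with $\ell$, put $m=2^{2^\ell}$ and run program $e$ on input $m$. Put $g=2^{t+2}m$ if it halts after $t$ steps, and $g=\infty$ if it does not halt. Then:

- the sizes in $(\ell,m)$ and $(m,3m]$ are idle;
- the size $m$ is a toll;
- the sizes in $(3m,g)$ are private;
- a finite $g$ is a trap if the output is $1$, and idle otherwise.

If $g$ is finite, the next stage starts with $\ell=g$. This family is fast, since the types up to size $i$ are determined by at most $\log_2i$ simulations of at most $\log_2i$ steps each.

Take $K$ from Lemma 2 and put $\kappa=2(K+1)/\gamma$. A *reader* carries a *debt* $D$, initially $0$, and reads blocks by moves of four kinds.

(M1) If $D=0$, read a word of $M_0\cup M_1$.

(M2) Read a word of $M_0\cup M_2$, and add $1$ to $D$.

(M3) Read a block $yb^k\#$, where $y$ begins with the label $\{0,1,2\}$, and add $|y|$ to $D$. Then skip any number of blocks with at most $k$ letters in all.

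(M4) Read a block $r^{k'}b^k\#$ with $k'\ge\kappa D$, and set $D=0$. Then skip as in (M3).

A nondeterministic pushdown automaton can make these moves, keeping $D$ at the bottom of its store. Let $L_e$ be the language of words which can be read, and let $G_e=\operatorname{Adh}L_e$. This is a closed context-free set.

LEMMA 6. *If $S_e$ has infinitely many traps, then $\mu(G_e)=0$.*

*Proof.* Fix a word $p$ consisting of whole blocks, and a stage with toll $m>|p|$ and trap $g$. By Lemma 5, with probability at least $\gamma-o(1)$ as $m\to\infty$, a sequence $\eta$ has these properties:

- windows $m$ and $g$ are barred for $\{0,1,2\}$ and $\{0,2\}$ respectively;
- for $6m+2<j\le g$, the interval $(3m,j)$ contains at least $\gamma j/2$ disjoint double bars;
- the assertion of Lemma 5(c) holds for all $j\ge m$.

We show that $p\eta\notin G_e$. Positions refer to $\eta$. The barriers just listed remain barriers in $p\eta$, since $p$ contains no supply of size $m$ or more. None of them can be skipped, since no sufficiently long run of letters $b$ precedes it. So the barrier in window $m$ must be the first block of a move (M3), after which $D\ge m$.

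Suppose that the first subsequent move (M4) begins in a window $j\le g$. Before this move the debt is positive, so the barriers of the double bars in $(3m,j)$ are read by moves (M2). The two barriers of a double bar cannot be read by the same move. Each double bar therefore contributes at least $1$ to the debt.

It follows that $D\ge\gamma j/2$ before the move (M4); for $j\le6m+2$ this is already implied by $D\ge m$. The move then needs a run of at least $(K+1)j$ letters $r$, and there is none.

Thus the reader arrives at the barrier in window $g$ with positive debt, and no move can read it. We conclude that $\mu(G_e\mid p)\le1-\gamma$ for every $p$ as above. By Lévy's zero-one law, $G_e$ is null. ∎

Next we describe the behaviour which lets the reader get through a stage $\ell,m,g$. Let $e\ge5$ and put
$$A=m^{1/4},\qquad N=m^{1/2},\qquad H=2^m,\qquad T=m^{1/32}\Lambda^m,\qquad z=r^Nb^N\#.$$
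Let $\lambda_0,\lambda_1,\lambda_2$ be the functions of Lemma 4 for the languages
$$M_0^\ell,\qquad M_0^g\cup M_1^g,\qquad M_0^{g-1}\cup M_2^{g-1}.$$
We call a sequence with infinitely many blocks *typical at $m$* if the following hold.

(T1) The first occurrence of $z$ is at a position $s_m\in(A,H]$. There is no demand of size greater than $\ell$ up to position $2H$, and none of size greater than $m$ up to position $T$.

(T2) $\lambda_0(t)\le t/2$ for all $t>A$.

(T3) Let $s=s_m$, or let $s\le T$ carry a demand of size $m$. Then the $A$ blocks after $s$ have at most $N$ letters in all, and $\lambda_0(t)\le t-s$ for all $t>s+A$.

(T4) $\lambda_1(t)\le t/2$ and $\lambda_2(t)\le t/2$ for all $t>T$.

Let $E_{e,m}$ be the open set of sequences in which finitely many initial blocks exhibit a violation of one of these conditions. Let $P_{e,m}$ be the event that $(s,T]\in M_0$ for some $s$ with $H<s\le2H$. This is the chance event to be remembered.

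LEMMA 7. *There is an $e_0$ such that, for all $e\ge e_0$ and all tolls $m$ of $S_e$,*
$$\mu(E_{e,m})\le m^{-1/200},\qquad\mu(P_{e,m})\ge1/3.$$
*The numbers $\mu(E_{e,m}\mid p)$ and $\mu(P_{e,m}\mid p)$ are computable from $e,m,p$.*

*Proof.* All estimates are uniform in $e$ and $g$, and $m\ge2^{2^e}$. Both $\Lambda^\ell$ and $1/\delta_m$ are bounded by fixed powers of $\log m$.

The sizes in $(\ell,m)$ and $(m,3m]$ are idle, so (T1) fails with probability at most
$$A\cdot16^{-2N-1}+(1-16^{-2N-1})^H+2H\Lambda^{1-m}+T\Lambda^{-3m}=O(1/m).$$
By Lemma 4, (T2) fails with probability at most $m^{-1/16+o(1)}$, and (T4) with probability at most $m^{-1/128+o(1)}$.

In (T3), the expected number of positions $s$ is at most $1+m^{1/32}$, and the blocks after $s$ are independent of whether $s$ is such a position. By Markov's inequality and Lemma 4, each fails with probability at most $16A/N+m^{-1/16+o(1)}$. Together these estimates give the first inequality.

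Since $\delta_{3m}=\delta_\ell/2$, Lemma 3(b) with $i=\ell$ and $j=3m$ gives $\mu(P_{e,m})\ge1/2-o(1)$.

One can decide whether a given size is below, equal to or above $g$, even without knowing whether $g$ is finite. Thus each single condition is a decidable property of a given finite number of blocks, and Boolean combinations of such conditions have computable probabilities. Lemma 4 bounds effectively the probability of a violation at some large $t$. ∎

*Proof of Theorem 1.* We take $e_0$ large enough for Lemma 7 and for the inequalities below. With $m$ running through the tolls of $S_e$, put
$$d_e(p)=\sum_m\mu(E_{e,m}\mid p)+\prod_m\Bigl(1+\frac{\mu(P_{e,m})-\mu(P_{e,m}\mid p)}2\Bigr),\qquad d=\sum_{e\ge e_0}2^{-e}d_e.$$
The sum over $m$ converges effectively, because tolls have the form $2^{2^\ell}$. The events $P_{e,m}$ concern disjoint intervals of positions. So the product is a martingale, and its factor for $m$ is $1$ if $p$ has fewer than $2^m$ blocks. The initial values of the $d_e$ are bounded. Hence $d$ is a recursive martingale.

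Let $\xi$ be recursive, with $d$ bounded on $\xi$. If $\xi$ contains only finitely many letters $\#$, it lies in a closed regular null set. Otherwise the relation "$m$ is a toll of $S_e$ and $\xi\in P_{e,m}$" is decidable for $e\ge e_0$. By the recursion theorem, some program $e\ge e_0$ decides this relation for its own index, with output $1$ for "yes".

For this $e$ all stages end, and a stage ends with a trap exactly if $\xi\in P_{e,m}$. Since $d_e$ is bounded on $\xi$, the sequence is typical at all tolls from some $m_*$ on. It also lies in infinitely many $P_{e,m}$: every factor of the product is positive, and each stage with $\xi\notin P_{e,m}$ eventually contributes a factor of at least $7/6$. By Lemma 6, $G_e$ is null.

Let $p$ consist of the first $s_{m_*}-1$ blocks of $\xi$. It remains to show that $\xi\in pG_e$. Start the reader after $p$. Call a position *reached* if some sequence of moves ends there, and *clear* if some such sequence ends with debt $0$. We prove for every toll $m\ge m_*$:

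$$\text{the position }s_m-1\text{ is reached with debt at most }N/\kappa.\tag{2}$$

This holds for $m_*$. Assume it for $m$, and use primes for the next stage.

By (T3), a move (M4) on $z$ shows that $s_m,\dots,s_m+A$ are clear. For $s_m+A<t\le2H$, conditions (T1) and (T3) give a word of $M_0$ which leads to $t$ from a position in $[s_m,t)$. By induction, all positions in $[s_m,2H]$ are clear.

We now show that all positions in $[s_m,A']$ are reached. By (T1) for $m'$, no demand of size greater than $g$ occurs up to $2H'$.

Suppose first that $\xi\in P_{e,m}$. The word $(s,T]$ which witnesses this, together with its prefixes, makes all positions in $[s_m,T]$ clear. For $T<t\le A'$, condition (T4) gives a move (M1) to $t$ from a position in $[t/2,t)$. So these positions are clear as well.

Suppose next that $\xi\notin P_{e,m}$, so that $g$ is idle. We use induction on $t$. For $t\le T$, let $s$ be the last position in $[s_m,t]$ which equals $s_m$ or carries a demand of size $m$. If $t\le s+A$, then $t$ is reached from $s-1$ by the move (M4) above or by a move (M3), since $N\le m$. If $t>s+A$, then the word $(t-\lambda_0(t),t]$ lies inside $(s,t]$ and contains no demand of size greater than $\ell$. It belongs to $M_0$, and a move (M2) reads it. For $T<t\le A'$, condition (T4) for $\lambda_2$ supplies a move (M2).

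In both cases each move used advances by at least one position and adds at most $(K+1)m$ to the debt. So all positions in $[s_m,A']$ are reached with debt at most $(K+1)mA'$.

Finally, start at $t=s_{m'}-1$ and replace $t$ by $t-\lambda_0'(t)$ as long as $t>A'$. By (T2) this ends in $(A'/2,A']\subseteq[s_m,A']$. By (T1) the pieces passed over belong to $M_0$, so a single move (M2) reads their product. Thus $s_{m'}-1$ is reached with debt at most $(K+1)mA'+1$. This is at most $(A')^2/\kappa=N'/\kappa$, because $m'\ge2^{2^{4m}}$.

This proves (2) for all $m\ge m_*$. Hence $\xi\in pG_e$, and $pG_e\in C$. ∎

Call a closed set *fat* if its complement is an enumerable union of cylinders and its measure is positive and computable. The usual diagonalization against a martingale (see [Sch]) now gives

COROLLARY 8. *Let $Q$ be fat and let $d'$ be a recursive martingale. Then $Q\cap\mathfrak N_C$ contains a recursive sequence on which $d'$ is bounded. In particular, no totally recursive test covers $Q\cap\mathfrak N_C$.*

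*Proof.* For a small rational $\varepsilon>0$, the recursive martingale
$$\mu(X^\omega\setminus Q\mid p)+\varepsilon\bigl(d(p)+d'(p)\bigr)$$
starts below $1$. One can compute, bit by bit, a sequence along which it stays below $1$. This sequence lies in $Q$, since $Q$ is closed, and in $\mathfrak N_C$ by Theorem 1. For a test $Y$, take $d'(p)=\sum_i\mu([Y_i]\mid p)$. ∎

This completes (I). The martingales computable within a given recursive time bound can be combined into one recursive martingale. So $\mathfrak N_C$ contains recursive sequences which are random for any prescribed recursive time bound.

For (II) we need

LEMMA 9. *The set of context-free grammars whose language $L$ satisfies $\mu(\operatorname{Adh}L)=0$ is $\Pi^0_2$-complete.*

*Proof.* The measure is the limit of a computable nonincreasing sequence, so the set is $\Pi^0_2$.

Let $W_e$ be the $e$-th enumerable set. Consider the fast family in which the size $2^{e+t}$ is private if a new element enters $W_e$ at step $t$, and all other sizes are idle. Let $Q_e=\operatorname{Adh}M_0$ for its $e$-th schedule. Then $\mu(Q_e)=\lim_nf(n)$. By Lemma 3(a), this is $0$ if $W_e$ is infinite, and equals the final value of $\delta_j$ if $W_e$ is finite. ∎

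A *strategy* is a total function $F:X^*\to\mathbb N$. It *converges* on $\xi$ to $i$ if $F(p)=i$ for all sufficiently long prefixes $p$ of $\xi$.

THEOREM 10. *For an oracle $B$ the following statements are equivalent:*

(a) *$B$ is high, that is, $\emptyset''\le_TB'$;*

(b) *some $B$-recursive strategy converges, on every $\xi\in\mathfrak N_C$, to a grammar for a member of $C$ containing $\xi$;*

(c) *some $B$-recursive strategy converges, on every $\xi\in\mathfrak N_C$, to an index of a totally recursive test $Y$ with $\xi\in\mathfrak N_Y$.*

*In particular, no recursive strategy has the property in* (b) *or* (c).

The same oracles are those which identify all recursive functions **[AdBl]**. We use the locking words of [BlBl].

*Proof.* If $B$ is high, then being null is decidable in the limit relative to $B$. On input $p$, output the least grammar, with index below the length of $p$, which is currently guessed to give a null set and for which $p$ is a prefix of a word of the language. Output $0$ if there is none. On $\xi\in\mathfrak N_C$ this converges to the least correct grammar. Thus (a) implies (b). Translating grammars into tests, we see that (b) implies (c).

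Let $F$ be as in (c), and consider $M_0$ and $Q_e$ from Lemma 9. Call a binary prefix $p$ of a word of $M_0$ *locking* if $F(q)=F(p)$ for all such prefixes $q$ which extend $p$. The existence of a locking word is a $\Sigma^0_2$ property of $e$ relative to $B$.

If $W_e$ is infinite, then $Q_e\in C$. A locking word exists, for otherwise we could build a member of $Q_e$ on which $F$ diverges.

Let $W_e$ be finite, and suppose that $p$ is locking. Extend $p$ to a word $q\in M_0$. The set $qQ_e\subseteq Q_e$ is fat, and $F$ converges to $F(p)$ on all of it. By Corollary 8 it meets $\mathfrak N_C$. So $F(p)$ is an index of a totally recursive test which covers $qQ_e\cap\mathfrak N_C$, contrary to the same corollary.

Thus the $\Pi^0_2$-complete set $\{e:W_e\text{ is infinite}\}$ is also $\Sigma^0_2$ relative to $B$. It is therefore recursive in $B'$. ∎

Each single member of $C$, like each regular null set, is still covered by a totally recursive test. Without closedness even this fails.

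THEOREM 11. *There is a context-free language $V$ such that $V^\omega$ is a null set and contains a Schnorr random sequence.*

*Proof.* Let a machine print in unary, without repetitions, the elements $\nu_0,\nu_1,\dots$ of a nonrecursive enumerable set of positive integers. If it finishes $\nu_k$ at step $t_k$, let $g_k$ be a tower of $2t_k+10$ twos. For each pair $(g,\nu)=(g_k,\nu_k)$, make the sizes in
$$(g,g^3]\qquad\text{and}\qquad(g^3+\nu,\,2^{g^2}]$$
idle. Make all other sizes private. This single schedule, taken with $e=0$, is fast. Put
$$V=\{\,y\,w\,r^n\#:\ y\text{ a product of blocks},\ w\in M_0,\ n\ge4|y|\,\}.$$
This language is context-free.

We first show that $V^\omega$ is null. Call a size barred if its window is barred for $\{0\}$. The $\nu_k$ are distinct, so Lemma 5 and the Borel–Cantelli lemma show that almost surely:

- for large $k$, the interval $(g_k^3,g_k^3+\nu_k]$ contains a barred size;
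- for large $j$, the interval $(j,2j]$ contains a barred size if all its sizes are private;
- the assertion of Lemma 5(c) holds for large $j$.

For such a sequence, every large barred size $i$ is followed by one in $(i,2^i]$. Indeed, if $(i,2i]$ is not entirely private, then $i\in(g/2,g]$ or $i\in(g^3,g^3+\nu]$ for some pair $(g,\nu)$. In these cases we use $(g^3,g^3+\nu]$ and $(2^{g^2},2^{g^2+1}]$ respectively. Moreover, the long private intervals contain arbitrarily large barred sizes $j,j'$ with $2j<j'\le4j$.

Suppose that the sequence lies in $V^\omega$. The barrier of size $j$ must lie in the part $y$ of some factor $ywr^n\#$. Then $n\ge4(K+1)j$, so the block $r^n\#$ comes after position $\tau_{4j}$. Hence $y$ also contains the barrier of size $j'$.

Whenever $y$ contains the barrier of a barred size $i\ge j'$, we have
$$n\ge|y|\ge\tau_{i-1}-\tau_j\ge(K+1)2^i.$$
So $r^n\#$ comes after position $\tau_{2^i}$, and $y$ contains the barrier of the next barred size too. Thus $y$ would be infinite. This proves that $V^\omega$ is null.

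Now put $h=2^{\lceil g_k^{3/2}\rceil}$ and $T=2^{h^3}$. Let $P_k$ be the open set defined by three conditions:

- $(s,T]\in M_0$ for some $s$ with $h<s\le2h$;
- the first $2h$ blocks have at most $h^2$ letters in all;
- the block $r^{4h^2}\#$ occurs at a position $t\in(2h,T]$.

For a member of $P_k$, the word $(s_0,t]$ lies in $V$ for every $s_0\le h$. So a sequence which lies in infinitely many $P_k$ belongs to $V^\omega$.

Apply Lemma 3(b) with $i=g_k$ and $j=2^{g_k^2}$, noting that $\delta_j=2^{-\nu_k}\delta_i\ge4^{-g_k}$. For large $k$, the first condition has probability at least $2^{-\nu_k-1}$, and it is independent of the first $k$ bits. Given these bits, the other two conditions fail with probability $O(1/h)$. Hence, for large $k$,
$$\mu(P_k\mid p)\ge2^{-\nu_k-2}\qquad(p\in X^k).\tag{3}$$

Every fat set $Q$ meets infinitely many $P_k$ in positive measure. To see this, write $Q$ as the intersection of a computable decreasing sequence of sets $Q^{(k)}$, each depending only on the first $k$ bits. If $\mu(Q\cap P_k)=0$ for all large $k$, then (3) gives
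$$2^{-\nu_k-2}\mu(Q)\le\mu(Q^{(k)}\cap P_k)\le\mu(Q^{(k)}\setminus Q).$$
The right side is computable and decreases to $0$. Given $n$, we could then compute an index beyond which $\nu_k>n$, and the set of the $\nu_k$ would be recursive.

List all totally recursive tests, not necessarily effectively, and start with $Q=X^\omega$. At step $n$, choose $k\ge n$ and a cylinder inside $P_k$ which meets $Q$ in positive measure. Intersect $Q$ with this cylinder, and remove a set $[Y_i]$ of the $n$-th test which is so small that positive measure remains. The result is again fat. By compactness, the sets so obtained have a common member. It is Schnorr random and lies in infinitely many $P_k$, hence in $V^\omega$. ∎

This establishes (I)–(III). Two questions remain open. We do not know whether the hypothesis on $d$ in Theorem 1 can be dropped, that is, whether every recursive sequence lies in $\mathfrak N_C$; for regular laws the answer is negative by [Li], Theorem 7. Nor do we know whether the sequence in Theorem 11 can be made random in the sense of Martin-Löf **[Ma]**.

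## References

1 **[AdBl]**. L. M. Adleman and M. Blum, *Inductive inference and unsolvability*, J. Symbolic Logic **56** (1991), 891–900.

2 **[BCH]**. V. Becher, O. Carton and P. A. Heiber, *Normality and automata*, J. Comput. System Sci. **81** (2015), 1592–1613.

3 **[BlBl]**. L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Information and Control **28** (1975), 125–155.

4 **[BoNi]**. L. Boasson and M. Nivat, *Adherences of languages*, J. Comput. System Sci. **20** (1980), 285–309.

5 **[BoGr]**. R. V. Book and S. A. Greibach, *Quasi-realtime languages*, Math. Systems Theory **4** (1970), 97–111.

6 **[CaPe]**. O. Carton and S. Perifel, *Deterministic pushdown automata can compress some normal sequences*, arXiv:2205.00734.

7 **[Fi]**. O. Finkel, *Highly undecidable problems for infinite computations*, arXiv:0901.0373.

8 **[Go]**. E. M. Gold, *Language identification in the limit*, Information and Control **10** (1967), 447–474.

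9 **[Ha]**. J. Hartmanis, *Context-free languages and Turing machine computations*, Proc. Sympos. Appl. Math., vol. 19, Amer. Math. Soc., 1967, pp. 42–51.

10 **[Ko]**. J. Kozik, *Undecidable problems concerning densities of languages*, Computational Logic and Applications, DMTCS Proceedings, vol. AF, 2005.

11 **[KEM]**. A. Kučera, J. Esparza and R. Mayr, *Model checking probabilistic pushdown automata*, Logical Methods in Computer Science **2** (2006), no. 1.

12 **[Li]**. R. Lindner, *On the theory of inference operators*, Proceedings of the International Congress of Mathematicians, Vancouver, 1974.

13 **[Ma]**. P. Martin-Löf, *The definition of random sequences*, Information and Control **9** (1966), 602–619.

14 **[Mo]**. B. Moldagaliyev, *Automatic randomness tests*, arXiv:1707.04160.

15 **[Sch]**. C. P. Schnorr, *Zufälligkeit und Wahrscheinlichkeit*, Lecture Notes in Math., vol. 218, Springer, 1971.

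16 **[St]**. L. Staiger, *Rich ω-words and monadic second-order arithmetic*, Computer Science Logic 1997, Lecture Notes in Comput. Sci., vol. 1414, Springer, 1998, pp. 478–490.
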